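\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide,booktabs,framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\todl}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}

\begin{document}
\title{Extreme value statistics above a latent price:\\ Minimax rates for the tail index of limit order microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
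\maketitle

\begin{abstract}
\noindent The tail index $\alpha$ of one-sided microstructure noise governs how much limit order quotes reveal about the efficient price. Existing inference on it assumes a Gamma law. We treat the nonparametric problem, in which $\alpha\in(0,2)$ and the noise density is $y^{\alpha-1}$ times a function of smoothness $\beta$ at the boundary. We construct explicit estimators from pairs of low quotes and prove matching lower bounds. For $\beta\ge1$ the minimax rate is $n^{-\beta/(\alpha+2\beta)}$, the same as if the noise were observed directly. For $\beta<1$ the latent price makes the problem strictly harder and new rates arise, with a further transition at $\alpha=1/2$. The bounds agree up to constants, except in a region where the sampling grid limits the rate and they agree up to a power of $\log n$. The exponents are unchanged for arbitrarily rough volatility. For $\beta>1$ we provide a feasible central limit theorem.
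\end{abstract}

\section{Introduction}

Someone who offers a share for sale will usually ask for more than it is currently worth. This observation underlies the \emph{stochastic boundary model} of \citet{BJR}, in which logarithmic ask quotes are
\begin{align}\label{model}
Y_i=X_{i/n}+\epsilon_i,\qquad \epsilon_i>0,\quad 0\le i\le n .
\end{align}
The efficient log-price $(X_t)$ is a latent semimartingale, and the errors are independent and identically distributed (i.i.d.). What the quotes tell us about the price depends on how often they come close to it. Suppose that $\P(\epsilon_i\le y)$ is of order $y^\alpha$ for small $y$. Over a time interval of length $h$, the smallest error is then of order $(nh)^{-1/\alpha}$, while the price moves by $h^{1/2}$. The two balance at $h=r^2$, where
\[
r=n^{-1/(2+\alpha)} .
\]
We call $r$ the \emph{resolution}. For $\alpha=1$ it equals $n^{-1/3}$, which \citet{BJR} proved to be the optimal rate for integrated volatility. Spot volatility estimation and jump tests for $\alpha=1$ are due to \citet{Bspot} and \citet{BHR}. The resolution is finer than the rate $n^{-1/4}$ of regular noise exactly when $\alpha<2$, and this is the range we study.

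Block lengths and rates thus depend on the \emph{tail index} $\alpha$. The survey by \citet{B} puts its estimation on the agenda, as do \citet{BHR}. A first answer was given by \citet{BGJ} under the assumption of Gamma noise. They find that the index differs across stocks and is mostly below one. Their estimator uses the ratio $(\E|\epsilon_1-\epsilon_0|)^2/\E[(\epsilon_1-\epsilon_0)^2]$, which is linked to the boundary only through the Gamma assumption. For uniform noise, which has $\alpha=1$, the ratio is $2/3$, whereas Gamma laws only produce values below $2/\pi$. They leave nonparametric estimation as an open problem.

If the errors were observed, this would be a classical task of extreme value statistics, with estimators by \citet{Hill} and \citet{Pickands} and optimal rates by \citet{HW}. For errors at a deterministic H\"older boundary, \citet{JMR} estimate the index from local order statistics. They need it as a plug-in for bandwidth selection, and optimal rates for the index itself are not their subject. \citet{DNS} estimate the error distribution from residuals when the boundary is smoother than Lipschitz. In \eqref{model}, residuals carry an error of order $r$. This hides precisely the smallest errors, which an extreme value statistician would most like to see.

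We determine what can nevertheless be learned about $\alpha$. The answer depends on the smoothness $\beta$ of the noise density at the boundary, after division by $y^{\alpha-1}$.
\begin{itemize}
\item For $\beta\ge1$ the latent price costs nothing in the rate. For $\beta>1$ this requires no regularity of the volatility, and we obtain asymptotic confidence intervals.
\item For $\beta<1$ one has to look \emph{below the resolution}. This is possible, because two quotes that are close in time share almost the same price. The resulting rates are polynomially faster than $r^\beta$ and polynomially slower than the classical ones.
\item No method does better. The lower bound controls the information in the full likelihood of the quotes, with the price path integrated out.
\end{itemize}
To our knowledge these are the first minimax rates for the tail index at a stochastic boundary.

Section \ref{sec:2} introduces the assumptions and the rates. Section \ref{sec:3} develops the estimators along three lemmas and proves Theorems \ref{upper} and \ref{clt}. The lower bound, Theorem \ref{lower}, is discussed in Section \ref{sec:4}. After an outlook in Section \ref{sec:5}, its proof is given in Section \ref{sec:6}.

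\section{Elements of tail inference above a stochastic boundary\label{sec:2}}

Fix $\beta>0$, a constant $K\ge1$ and an interval $\mathcal A=[\alpha_-,\alpha_+]\subset(0,2)$.

\begin{assump}\label{price}
On a filtered probability space with an $(\mathcal F_t)$-Brownian motion $W$,
\[
X_t=X_0+\int_0^t\mu_s\dd s+\int_0^t\sigma_s\dd W_s,\qquad t\in[0,1],
\]
where $\mu$ and $\sigma$ are progressively measurable and bounded by $K$ in absolute value.
\end{assump}

\begin{assump}\label{noise}
The errors are positive, i.i.d.\ and independent of $\mathcal F_1$. Their law belongs to the class $\cD(\alpha)$ of laws which have on $(0,1]$ a density
\begin{align}\label{class}
f(y)=\eta y^{\alpha-1}\Big(1+\sum_{1\le j<\beta}\eta_jy^j\Big)+R(y),
\end{align}
with $\eta\in[1/K,K]$, $|\eta_j|\le K$ and $|R^{(j)}(y)|\le Ky^{\alpha+\beta-1-j}$ for $0\le j\le3$.
\end{assump}

Nothing is assumed about the noise above $1$, and the choice of this level is immaterial. With suitable $K$, Gamma laws and shifted Pareto laws satisfy \eqref{class} for every $\beta$. A Weibull law with shape $\alpha$ satisfies it with $\beta=\alpha$, so that $\beta<1$ is a natural case when the index is below one. For one statement with $\beta\le1$ we add the mean-square condition
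\begin{align}\label{vola}
\E\big[(\sigma_{t+s}-\sigma_t)^2\big]\le Ks^{\beta},\qquad 0\le t\le t+s\le1 .
\end{align}
It holds for It\^o semimartingale volatilities with bounded characteristics, including square-integrable jumps, and for rough volatility with Hurst exponent at least $\beta/2$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C>0$ may change from line to line. Bounds and $\OP$-statements in Section \ref{sec:3} are uniform over $\alpha\in\mathcal A$ and over the assumptions in force.

\begin{framed}
\noindent\textbf{The Hall--Welsh benchmark.} Suppose we see the errors themselves and use those below a level $x$. There are about $nx^\alpha$ of them. They estimate $\alpha$ with variance $(nx^\alpha)^{-1}$, and the remainder $R$ causes a bias $x^\beta$. Balancing the two gives the rate $n^{-\beta/(\alpha+2\beta)}$, which \citet{HW} showed to be optimal. The best level $x=n^{-1/(\alpha+2\beta)}$ is at least $r$ if and only if $\beta\ge1$.
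\end{framed}

What replaces $nx^\alpha$ when $x<r$? A count explains the answer, which our theorems will confirm. The price moves by about $x$ in time $x^2$. Among the pairs of quotes within this time distance, about $n^2x^{2+2\alpha}$ have both errors below $x$. They cannot be told apart from other pairs whose errors agree up to $x$ and lie below $r$. Of those there are about $n^2x^3\int_x^ru^{2\alpha-2}\dd u$. The squared signal divided by the total count suggests the \emph{effective sample size}
\begin{align}\label{Neff}
N_n(x)=\begin{cases}r^{-2}\xi^{\alpha}=nx^\alpha,&\xi\ge1,\\[2pt] r^{-2}\xi^{4\alpha+1}/J(\xi),&\xi\le1,\end{cases}
\qquad \xi=\frac xr,\qquad J(\xi)=1+\int_\xi^1u^{2\alpha-2}\dd u .
\end{align}
The function $N_n$ is continuous and increasing. Since $J(\xi)\ge\xi^{2\alpha-1}$, the function $\xi J(\xi)$ is non-decreasing, and in particular $J(\xi)\le1/\xi$. There are no pairs at time distance below $1/n$. We therefore define
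\begin{align}\label{rate}
x_n\ \text{ by }\ x_n^{2\beta}N_n(x_n)=1,\qquad \bar x_n=x_n\vee n^{-1/2},\qquad \rho_n(\alpha)=\bar x_n^{\,\beta}.
\end{align}
Table \ref{tab} lists the resulting orders. For $\beta=1$ we have $x_n=r$. For $\beta<1$, the bound on $J$ gives $(x_n/r)^{4\alpha+2+2\beta}\le r^{2-2\beta}$, so that $\bar x_n/r\to0$ polynomially. The grid determines the rate, in the sense that $\sqrt n\,x_n\to0$, exactly when $\beta<\beta_0(\alpha)$, where
\[
\beta_0(\alpha)=1-\alpha\ \text{ for }\alpha\le\tfrac12,\qquad \beta_0(\alpha)=\frac{4-\alpha-4\alpha^2}{2\alpha+4}\ \text{ for }\alpha>\tfrac12 .
\]
This does not occur for $\alpha\ge0.89$.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
smoothness & tail index & order of $\rho_n(\alpha)$\\
\midrule
$\beta\ge1$ & $0<\alpha<2$ & $n^{-\frac{\beta}{\alpha+2\beta}}$\\
$\beta_0(\alpha)\le\beta<1$ & $1/2<\alpha<2$ & $n^{-\frac{\beta(4\alpha+3)}{(\alpha+2)(4\alpha+2\beta+1)}}$\\
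$\beta_0(\alpha)\le\beta<1$ & $\alpha=1/2$ & $(n^2/\log n)^{-\frac{\beta}{3+2\beta}}$\\
$\beta_0(\alpha)\le\beta<1$ & $0<\alpha<1/2$ & $n^{-\frac{\beta}{1+\alpha+\beta}}$\\
$\beta<\beta_0(\alpha)$ & & $n^{-\beta/2}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Minimax rates for the tail index. The first four rows are sharp up to constants, the last one up to a power of $\log n$.}
\end{table}

\section{Tail index estimation based on pairs of low quotes\label{sec:3}}

Our starting point is that $e^{-zY_i}=e^{-zX_{i/n}}e^{-z\epsilon_i}$, and that the Laplace transform $\cL(z)=\E[e^{-z\epsilon_0}]$ decays like $z^{-\alpha}$. We form products over two quotes, at arguments chosen such that the unknown price contributes the same factor to each product. This factor then cancels in a ratio. Differences of replicated measurements are a familiar source of information on an error law, see \citet{DHM}. Comparing transforms of increments at several arguments to remove a nuisance term is an idea of \citet{JT}. Here the pairs must in addition be localized near a boundary whose position is unknown.

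The tuning parameters are $\zeta=\lambda+\mathrm i\omega$, with $\omega\ge0$, and two positive integers $m$ and $L$. We call them \emph{admissible} if
\begin{align}\label{adm}
\lambda\ge n^c,\qquad \lambda^\alpha\lesssim m\lesssim n\lambda^{-2},\qquad |\zeta|^2\tau\lesssim1\quad\text{for }\tau=L/n,
\end{align}
and if either $\omega=0$, or $\beta<1$ and $\omega/\lambda\to\infty$. Admissibility is assumed throughout this section. We follow the boundary with the running minimum
\[
U_i=\min_{0\le j<i}\Big(Y_j+\frac{i-j}{\lambda m}\Big),
\]
which uses past quotes only. Let $I=\{i:n/\log n\le i\le n-4L\}$, and write $\av$ for the average over $i\in I$ and $1\le l\le L$. For $p\in[1,3]$ and $d\in\{1,4\}$, our basic statistic is
\begin{align}\label{T}
T(p,d)=\av\int_1^2\exp\Big(-s\big[4\lambda(Y_i-U_i)+p\zeta\,(Y_{i+dl}-Y_i)\big]\Big)\dd s .
\end{align}
The real part $\lambda$ selects pairs of low quotes. The imaginary part $\omega$, together with the integral over $s$, selects those whose difference is of order $1/\omega$. Put
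\[
z=p\zeta,\qquad z'=4\lambda-p\zeta,\qquad A_p=zz',\qquad V_i=e^{\lambda(U_i-X_{i/n})}.
\]
Both $z$ and $z'$ have real part at least $\lambda$ and modulus of order $|\zeta|$. The integrand in \eqref{T} factorizes as
\begin{align}\label{factor}
V_i^{4s}\,e^{-sz(X_{(i+dl)/n}-X_{i/n})}\cdot e^{-sz'\epsilon_i}\cdot e^{-sz\epsilon_{i+dl}} .
\end{align}
Our first lemma controls the weights $V_i$. We never need to know their distribution.

\begin{lem}\label{env}
Let $\bar V_i=V_i\wedge n^3$. The following hold uniformly in $i\in I$.
\begin{enumerate}
\item[(a)] All moments of $\bar V_i$ are bounded, and $\P(V_i\ne\bar V_i)=o(1/n)$.
\item[(b)] The reciprocal of $\av(\bar V_i^4\wedge\bar V_i^8)$ is $\OP(1)$.
\item[(c)] If $m/\lambda^\alpha\to\infty$ and $\lambda^2m/n\to0$, then $\bar V_i\to1$ in every $L^q$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\vartheta=\lambda^2m/n\lesssim1$ and $O_i(l)=\lambda\max_{(i-l)\vee0\le j\le i}|X_{j/n}-X_{i/n}|$. The exponential martingale inequality gives $\P(O_i(l)>u)\le C\exp(-cu^2m/(\vartheta l))$. For $1\le l\le i$,
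\[
\log V_i\le\lambda\min_{i-l\le j<i}\epsilon_j+O_i(l)+l/m .
\]
Since $\P(\epsilon_0\le y)\ge cy^\alpha$ on $(0,1]$, we obtain for $0<u\le\lambda$ that
\begin{align}\label{uptail}
\P(\log V_i>2u+l/m)\le\exp(-clu^\alpha\lambda^{-\alpha})+C\exp\big(-cu^2m/(\vartheta l)\big).
\end{align}
For $1\le u\le\log n$, take $l=\lfloor mu^{1-\alpha/2}\rfloor$, which is at most $i$ for large $n$. Then $\P(\log V_i>3u)\le C\exp(-cu^{1+\alpha/2})$, and (a) follows.

The errors are positive. Hence $\log V_i<-u$ implies $O_i(jm)>u+j-1$ for some $j\ge1$, and
\begin{align}\label{lowtail}
\P(\log V_i<-u)\le C\sum_{j\ge1}\exp\big(-c(u+j-1)^2/(\vartheta j)\big).
\end{align}
This tends to zero as $u\to\infty$, uniformly in $n$. Markov's inequality for the fraction of indices with $V_i<e^{-u}$ yields (b). In case (c), use \eqref{lowtail}, and \eqref{uptail} with $l=\lfloor um\rfloor$, for fixed small $u$. They show that $V_i\to1$ in probability, and (a) provides uniform integrability.
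\end{proof}

The second lemma is an Abelian estimate for complex arguments. Let $\bar\eta=\eta\Gamma(\alpha)$ and $\Pi(t)=1+\sum_{1\le j<\beta}\eta_jt^j\Gamma(\alpha+j)/\Gamma(\alpha)$. Note that $\Pi\equiv1$ for $\beta\le1$.

\begin{lem}\label{lap}
Let $\operatorname{Re}z\ge\lambda$ and $|z|\lesssim\sqrt n$, with $z$ real if $\beta\ge1$. Then
\[
\cL(z)=\bar\eta z^{-\alpha}\big(\Pi(1/z)+\cO(|z|^{-\beta})\big).
\]
\end{lem}
\begin{proof}
Integrals over $(1,\infty)$ are $\cO(e^{-\lambda/2})$ and hence negligible. It remains to show that $\int_0^1R(y)e^{-zy}\dd y=\cO(|z|^{-\alpha-\beta})$. This is immediate for real $z$, and in general for the part $y\le1/|z|$. For $\beta<1$, integrate by parts three times on $[1/|z|,1]$. The boundary terms have the required order. So has the remaining term, which is at most $K|z|^{-3}\int_{1/|z|}^1y^{\alpha+\beta-4}\dd y$, since $\alpha+\beta<3$.
\end{proof}

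We can now separate the noise from the price. Define
\begin{align*}
w_{il}(s)&=\bar V_i^{4s}e^{-sz(X_{(i+dl)/n}-X_{i/n})},\\
M(p,d)&=\av\int_1^2s^{-2\alpha}\,\Pi\Big(\frac1{sz}\Big)\Pi\Big(\frac1{sz'}\Big)w_{il}(s)\dd s,\\
v_n^2&=\frac{|\zeta|^{4\alpha}}{nL}\int_0^1(\lambda+u\omega)^{-2\alpha}\dd u+\frac{|\zeta|^{2\alpha}}{n}\int_0^1(\lambda+u\omega)^{-\alpha}\dd u .
\end{align*}

\begin{lem}\label{core}
It holds that $T(p,d)=\bar\eta^2(zz')^{-\alpha}\big(M(p,d)+\OP(v_n+|\zeta|^{-\beta})\big)$.
\end{lem}
\begin{proof}
By Lemma \ref{env}(a) we may replace $V_i$ by $\bar V_i$ in \eqref{factor}. As $\lambda^2\tau\lesssim1$, all moments of $w_{il}(s)$ are bounded. Put $a_i(s)=e^{-sz'\epsilon_i}-\cL(sz')$ and $b_j(s)=e^{-sz\epsilon_j}-\cL(sz)$. With $j=i+dl$,
\begin{align}\label{hoeff}
T(p,d)=\av\int_1^2w_{il}(s)\big[\cL(sz)\cL(sz')+a_i(s)b_j(s)+\cL(sz)a_i(s)+\cL(sz')b_j(s)\big]\dd s .
\end{align}
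By Lemma \ref{lap}, the first term gives $M(p,d)$ and the remainder $|\zeta|^{-\beta}$. The same lemma yields
\[
\big|\E\big[b_j(s)\overline{b_j(s')}\big]\big|\le|\cL(sz+s'\bar z)|+|\cL(sz)\cL(s'z)|\lesssim(\lambda+|s-s'|\omega)^{-\alpha},
\]
and likewise for $a_i$. Let $\mathcal G_i$ be generated by $\mathcal F_1$ and $\epsilon_0,\dots,\epsilon_i$. The weight $w_{il}(s)$ is $\mathcal G_{i-1}$-measurable.

The terms with $a_ib_j$ are orthogonal for distinct pairs $(i,j)$. If the indices $j$ differ, condition on the past of the larger one. Otherwise integrate out $\epsilon_j$ and condition on the past of the larger $i$. The average of these terms therefore has second moment $\lesssim(nL)^{-1}\int_0^1(\lambda+u\omega)^{-2\alpha}\dd u$.

The last two terms in \eqref{hoeff}, grouped by $i$ and by $j$ respectively, are sums of martingale differences. Each group has at most $L$ members. Their averages have second moments $\lesssim|\zeta|^{-2\alpha}n^{-1}\int_0^1(\lambda+u\omega)^{-\alpha}\dd u$. Division by $|zz'|^{-2\alpha}\asymp|\zeta|^{-4\alpha}$ gives $v_n^2$.
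\end{proof}

There are two ways to eliminate $M$. The first uses self-similarity, since doubling the argument has the same effect on a Brownian increment as multiplying the lag by four:
\begin{align}\label{est1}
\hat\alpha^{(1)}=\frac{\log|T(1,4)/T(2,1)|}{\log|A_2/A_1|}.
\end{align}
Here $|A_2/A_1|=4|\lambda-\mathrm i\omega|/|3\lambda-\mathrm i\omega|\ge4/3$.

The second is a form of Richardson extrapolation and uses only the size of the price increments. Fix an integer $k\ge1$. Choose finitely many points $p\in[1,3]$ and real weights $c_p$ with
\begin{align}\label{weights}
\sum_pc_p\frac{p^a}{(4-p)^b}=0\quad(|a|\le k,\ 0\le b\le k),\qquad\sum_pc_p\log p=\sum_pc_p\log(4-p)=1,
\end{align}
where $a,b$ are integers. Such weights exist. Indeed, no non-trivial linear combination of the two logarithms is a rational function, and point evaluations span the dual of any finite-dimensional space of functions. Set
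\begin{align}\label{est2}
\hat\alpha^{(2)}=-\frac{\sum_pc_p\log|T(p,1)|}{\sum_pc_p\log|A_p|}.
\end{align}
The denominator equals $2$ if $\omega=0$, and tends to $2$ if $\omega/\lambda\to\infty$.

\begin{prop}\label{bounds}
Grant Assumptions \ref{price} and \ref{noise}, and let $v_n\to0$.
\begin{enumerate}
\item[(a)] If $\beta\le1$ and \eqref{vola} holds, then $\hat\alpha^{(1)}-\alpha=\OP(v_n+|\zeta|^{-\beta}+\tau^{\beta/2})$.
\item[(b)] If $\theta_n=|\zeta|\sqrt{\tau\log n}+1/\lambda\to0$, then $\hat\alpha^{(2)}-\alpha=\OP(v_n+|\zeta|^{-\beta}+\theta_n^k)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) In $M(1,4)$ and $M(2,1)$, replace each price increment by $\sigma_{i/n}(W_{(i+dl)/n}-W_{i/n})$. The two increments differ by $\cO(\tau^{(1+\beta)/2})$ in $L^2$. Use $|e^a-e^b|\le|a-b|(|e^a|+|e^b|)$ and H\"older's inequality. The replacement then costs $\cO(|\zeta|\tau^{(1+\beta)/2})=\cO(\tau^{\beta/2})$ in $L^1$.

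Next, replace the $i$th summand by its conditional expectation given $\mathcal F_{i/n}$ and all errors. The differences are uncorrelated for $|i-i'|\ge4L$, so this costs $\OP(\tau^{1/2})$. In both cases $p^2d=4$, and we arrive at the same quantity
\[
M^*=\av\int_1^2s^{-2\alpha}\,\bar V_i^{4s}\exp\big(2s^2\zeta^2\sigma_{i/n}^2l/n\big)\dd s .
\]
The argument of the exponential is bounded, and its imaginary part is $\cO(\lambda\omega\tau)=o(1)$. Thus $\operatorname{Re}M^*\gtrsim\av(\bar V_i^4\wedge\bar V_i^8)$, and $1/M^*=\OP(1)$ by Lemma \ref{env}(b). Lemma \ref{core} gives the claim.

(b) Let $M_0=\av\int_1^2s^{-2\alpha}\bar V_i^{4s}\dd s$, so that $1/M_0=\OP(1)$. Recall that $\omega=0$ unless $\Pi\equiv1$. We can hence write $M(p,1)=M_0\,G\big(p,1/p,1/(4-p)\big)$, where $G(t_1,t_2,t_3)$ is a weighted mean, with positive weights not depending on $p$, of the entire functions
\[
\exp\big(-st_1\zeta(X_{(i+l)/n}-X_{i/n})\big)\,\Pi\Big(\frac{t_2}{s\lambda}\Big)\Pi\Big(\frac{t_3}{s\lambda}\Big).
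\]
With probability tending to one, all these price increments are at most $C\sqrt{\tau\log n}$ in absolute value. Then $|G-1|\le1/2$ on a polydisc of radius $c/\theta_n$. By Cauchy's estimates, $\log G$ differs at bounded arguments from its Taylor polynomial of degree $k$ by $\cO(\theta_n^k)$. The weights \eqref{weights} annihilate this polynomial and all constants. Therefore
\begin{align}\label{cancel}
\sum_pc_p\log|M(p,1)|=\OP(\theta_n^k),
\end{align}
and Lemma \ref{core} completes the proof.
\end{proof}

The optimal tuning depends on $\alpha$, but a pilot estimate is enough to find it.

\begin{theo}\label{upper}
Grant Assumptions \ref{price} and \ref{noise}. If $\beta\le1$, assume in addition \eqref{vola}. There are estimators $\hat\alpha_n$, depending only on $\beta$ and $\mathcal A$, such that
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup\ \P\big(|\hat\alpha_n-\alpha|>C\rho_n(\alpha)\big)=0 .
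\]
The supremum extends over $\alpha\in\mathcal A$, all noise laws in $\cD(\alpha)$ and all permitted price processes. If $\beta\le1$ and \eqref{vola} is dropped, then for every $\kappa>0$ there are estimators for which this holds with $n^\kappa\rho_n(\alpha)$ in place of $\rho_n(\alpha)$.
\end{theo}
\begin{proof}
We first let the tuning depend on $\alpha$. For $\beta>1$, use $\hat\alpha^{(2)}$ with $\zeta=\lambda=1/x_n$ and $m=L=\lceil\lambda^\alpha\rceil$. Then $v_n^2\asymp\lambda^\alpha/n=\rho_n^2$. Moreover $\theta_n\lesssim\lambda^{1-\beta}\sqrt{\log n}+1/\lambda$ is polynomially small, and $\theta_n^k\lesssim\rho_n$ for a sufficiently large fixed $k$.

For $\beta\le1$, use $\hat\alpha^{(1)}$ with
\[
\lambda=1/r,\qquad\omega=\1\{\beta<1\}/\bar x_n,\qquad m=\lceil nr^2\rceil,\qquad L=\lceil n\bar x_n^2\rceil .
\]
This choice is admissible, and $|\zeta|^{-\beta}\asymp\tau^{\beta/2}\asymp\rho_n$. As $L\lesssim|\zeta|^\alpha$, the first term of $v_n^2$ dominates the second. With $\xi=\bar x_n/r$, substitution gives
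\[
\int_0^1(\lambda+u\omega)^{-2\alpha}\dd u\lesssim\bar x_nr^{2\alpha-1}J(\xi).
\]
Since $n^2=r^{-4-2\alpha}$, we conclude that
\[
v_n^2\lesssim r^2\xi^{-4\alpha-1}J(\xi)=1/N_n(\bar x_n)\le\rho_n^2 .
\]

Without \eqref{vola}, assume $\kappa<1/8$. Keep $m$ and $L$, replace $\zeta$ by $n^{-\kappa}\zeta$, and use $\hat\alpha^{(2)}$. This decreases $v_n$, multiplies $|\zeta|^{-\beta}$ by at most $n^\kappa$, and makes $\theta_n$ polynomially small. Again a large $k$ suffices.

It remains to remove the dependence on $\alpha$. The choice $\zeta=n^{1/8}$, $m=L=\lceil n^{1/4}\rceil$ is admissible for all $\alpha<2$, and $\hat\alpha^{(2)}$ then has error $\OP(n^{-c})$. Round this pilot to the nearest point of a grid in $\mathcal A$ with mesh $1/\log n$, and insert the result in the tuning rules above. With probability tending to one, it is one of at most five deterministic points within $2/\log n$ of $\alpha$. Such a change of $\alpha$ alters $r$, and $N_n$ on $[1/n,1]$, by bounded factors. As $N_n$ is increasing, the same is true for $x_n$ and hence for all tuning parameters. The preceding bounds therefore hold at each of these points, and a union bound concludes the proof.
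\end{proof}

In particular, $n^{-2/(2+\hat\alpha_n)}/r^2\to1$ in probability. The balanced block length for local minima can thus be chosen from the data. To compare assets, or to test the standard value $\alpha=1$, we need confidence statements. Define $\kappa_\alpha=\int_1^2s^{-2\alpha}\dd s$ and
\begin{align*}
h_\alpha(y)&=\sum_pc_p\int_1^2s^{-\alpha}\big(p^\alpha e^{-spy}+(4-p)^\alpha e^{-s(4-p)y}\big)\dd s,\\
\mathsf V(\alpha)&=\frac{\int_0^\infty h_\alpha(y)^2y^{\alpha-1}\dd y}{2^{\alpha+2}\kappa_\alpha^{3/2}\Gamma(\alpha)} .
\end{align*}

\begin{theo}\label{clt}
Grant Assumptions \ref{price} and \ref{noise} with $\beta>1$. Let $\zeta=\lambda=n^\gamma$ and $m=L=\lceil n^{\gamma'}\rceil$, where $\gamma>1/(\alpha+2\beta)$ and $\alpha\gamma<\gamma'<1-2\gamma$. Choose $k$ such that $\theta_n^k=\cO(n^{-1/2})$. Then
\[
\frac{\sqrt n\;T(2,1)^{1/4}}{\sqrt{\mathsf V(\hat\alpha^{(2)})}}\big(\hat\alpha^{(2)}-\alpha\big)\todl\mathcal N(0,1).
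\]
\end{theo}

The normalization is computed from the quotes and is of order $n^{(1-\alpha\gamma)/2}$. This approaches the optimal order as $\gamma\downarrow1/(\alpha+2\beta)$. If $\beta\ge5/2$, the choice $\gamma=1/5$, $\gamma'=1/2$ is valid for all $\alpha\in(0,2)$.

\begin{proof}
Here $v_n^2\asymp\lambda^\alpha/n$, and both $\lambda^{-\beta}$ and $\theta_n^k$ are $o(v_n)$. By Lemma \ref{env}(c), $w_{il}(s)\to1$ in $L^2$ uniformly, so that $M(p,1)\to\kappa_\alpha$ in probability. The term with $a_ib_j$ in \eqref{hoeff} is negligible, because $\lambda^\alpha/L\to0$.

In the two martingale terms, replace $w_{il}(s)$ by one and the Laplace transforms in front of $a_i$ and $b_j$ by their leading terms. Also extend the sums to all indices, which adds $\cO(n/\log n)$ groups. By the variance bounds in the proof of Lemma \ref{core}, these changes cost $o_{\P}(v_n)$ after normalization. Expanding the logarithms in \eqref{est2} and using \eqref{cancel}, we obtain
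\[
\hat\alpha^{(2)}-\alpha=-\frac{\lambda^\alpha}{2\kappa_\alpha\bar\eta\,n}\sum_{i=0}^n\big(h_\alpha(\lambda\epsilon_i)-\E[h_\alpha(\lambda\epsilon_i)]\big)+o_{\P}(v_n).
\]
The summands are i.i.d.\ and bounded, and $\lambda^\alpha\operatorname{Var}(h_\alpha(\lambda\epsilon_0))\to\eta\int_0^\infty h_\alpha(y)^2y^{\alpha-1}\dd y$.

This limit is positive. The signed measure $\varpi=\sum_pc_p(\delta_p+\delta_{4-p})$ is non-zero by \eqref{weights}. The function $h_\alpha$ is the Laplace transform of $t\mapsto t^{-\alpha}\int p^{2\alpha-1}\1\{p\le t\le2p\}\,\varpi(\mathrm dp)$, which does not vanish just above the smallest atom of $\varpi$.

Lindeberg's theorem applies, since $n\lambda^{-\alpha}\to\infty$. Finally, Lemma \ref{core} gives $T(2,1)=\bar\eta^2(2\lambda)^{-2\alpha}(\kappa_\alpha+o_{\P}(1))$, and we conclude with Slutsky's lemma and continuity of $\mathsf V$.
\end{proof}

\section{Does the latent price slow down tail inference?\label{sec:4}}

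Our estimators use pairs of quotes only. One might hope to gain from larger clusters, or from filtering the price when its law is known. The next result excludes this. Let $X$ be a standard Brownian motion with $X_0\sim\mathcal N(0,1)$, which satisfies Assumption \ref{price} and \eqref{vola}. Write $\P_f$ for the law of the quotes when the noise has density $f$.

\begin{theo}\label{lower}
Let $\alpha\in(0,2)$, $\beta>0$ and $K\ge4/\alpha$. There are constants $c,C>0$ with the following property. Set
\[
\delta_n=c\,\rho_n(\alpha)\ \text{ if }\beta\ge\beta_0(\alpha),\qquad\delta_n=c\,\rho_n(\alpha)(\log n)^{-C}\ \text{ otherwise}.
\]
For all large $n$, there are densities $f_0\in\cD(\alpha_0)$ and $f_1\in\cD(\alpha_1)$, with $\alpha_0=\alpha$ and $\alpha_1=\alpha-\delta_n$, such that
\[
\inf_{\hat\alpha_n}\ \max_{j\in\{0,1\}}\P_{f_j}\big(|\hat\alpha_n-\alpha_j|\ge\delta_n/2\big)\ge\frac14 .
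\]
\end{theo}

The proof is given in Section \ref{sec:6}. Since $\rho_n(\alpha_1)\asymp\rho_n(\alpha)$, Theorems \ref{upper} and \ref{lower} establish the rates in Table \ref{tab}. The question in the title of this section hence has a precise answer: the latent price slows down estimation if and only if $\beta<1$. For instance, near the standard value $\alpha=1$ and with $\beta=1/2$, direct observation of the errors allows the rate $n^{-1/4}$. The best rate from quotes is $n^{-7/36}$, while working at the resolution leaves a bias of order $n^{-1/6}$.

For $\beta\ge1$ the lower bound is the argument of \citet{HW}. For $\beta<1$ the likelihood is a Wiener integral of a product of singular functions. \citet{BJR} handle such a likelihood by revealing the price at a set of times. On its own this gives away too much here, because errors next to a revealed time become almost observable. We therefore change the noise law only at a distance from the revealed times. We then write the derivative of the likelihood as a sum over pairs of quotes, using integration by parts. Representing scores by Gaussian integration by parts is well known for diffusions, see \citet{Gobet}. In our case the shifts of the path have to be adapted to the random configuration of small errors.

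\section{Outlook\label{sec:5}}

Several questions remain. For $\beta<\beta_0(\alpha)$ we have found the exponent of the minimax rate, but not the power of the logarithm. For $\beta\le1$ and arbitrary bounded volatility, our upper bound loses a factor $n^\kappa$, and we do not know whether some loss is necessary. The estimators adapt to $\alpha$ and to the other features of the noise, but they use $\beta$, as is common under second-order conditions.

Our results are asymptotic, and we have not studied finite samples. Weights \eqref{weights} of high order can have a large variance, so that their choice deserves attention before the method is compared with the parametric estimates of \citet{BGJ}. Price jumps, serially dependent noise and a finite tick size are not covered. The tick size in particular limits how far below the resolution one can look in practice.

\section{Proof of Theorem \ref{lower}\label{sec:6}}

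In this section $\alpha$ is fixed and $n$ is large. We write $H(\P,\mathbb Q)$ for the $L^2$-distance between the square roots of the densities. It dominates the total variation distance, and its square is subadditive over products. By the two-point method, see \citet[Chapter 2]{Tsybakov}, it suffices to construct $f_0$ and $f_1$ such that $\P_{f_0}$ and $\P_{f_1}$ are at total variation distance at most $1/2$. The main step shows that \eqref{Neff} bounds the information on a perturbation at scale $x$.

\begin{prop}\label{info}
Let $n^{-1/2}\le x\le r$ and $\delta>0$. Suppose that the positive densities $f_0,f_1\in C^6(0,\infty)$ satisfy
\begin{enumerate}
\item[(i)] $|f^{(j)}(y)|\lesssim y^{-j}f(y)$ for $j\le6$ and $y>0$;
\item[(ii)] $f(y)\gtrsim y^{\alpha-1}$ for $y\le1$, and $\int_0^yf\lesssim y^\alpha$ for $y\ge n^{-1/2}$.
\end{enumerate}
Suppose further that $g=f_1-f_0$ vanishes outside $[0,x]$, that $\|g\|_1\lesssim\delta x^\alpha$, and that $\int y^jg(y)\dd y=0$ for $j=0,1,2$. Then $H^2(\P_{f_0},\P_{f_1})\lesssim\delta^2N_n(x)$.
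\end{prop}

We prepare the proof with two analytic lemmas.

\begin{lem}\label{prod}
Let $\pi=\prod_k\pi_k$ be a finite product of $C^6$ probability densities on $\R$, with $\int(\pi_k^{(j)})^2/\pi_k\le C$ for $j\le6$. For $b\le6$ directions $\mathbf d_1,\dots,\mathbf d_b$,
\[
\int(\partial_{\mathbf d_1}\cdots\partial_{\mathbf d_b}\pi)^2/\pi\lesssim|\mathbf d_1|^2\cdots|\mathbf d_b|^2,
\]
with a constant that does not depend on the dimension.
\end{lem}
\begin{proof}
By homogeneity and polarization, it suffices to consider one repeated direction $\mathbf d$. In multi-index notation,
\[
\frac{\partial_{\mathbf d}^b\pi}{\pi}=\sum_{|\mathbf j|=b}\binom b{\mathbf j}\mathbf d^{\mathbf j}\prod_k\frac{\pi_k^{(j_k)}}{\pi_k}.
\]
Under $\pi$ the factors with $j_k\ge1$ are independent and centred. Terms whose multi-indices have different supports are thus orthogonal, and each support carries a bounded number of terms. The second moment is $\lesssim\sum_{|\mathbf j|=b}\mathbf d^{2\mathbf j}\le|\mathbf d|^{2b}$.
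\end{proof}

\begin{lem}\label{sob}
Let $0<S\le1$, and let $\varphi\in C^2[0,1]$ satisfy $|\varphi^{(j)}|^2\le S^{-2j}\psi$ for $j=0,1,2$. Then
\begin{align}\label{sob1}
|\varphi(0)|^2\lesssim t^{-3}\int_0^tu^2\psi(u)\dd u,\qquad0<t\le S .
\end{align}
Moreover, for $0<\bar s\le1$ and $w(u)=\min\big(u^{2\alpha-2},(u+\bar s)^{2\alpha-2}\big)$,
\begin{align}\label{sob2}
|\varphi(0)|^2\lesssim\frac{1}{S^{1+\alpha}J(\bar s)}\int_0^1\psi(u)w(u)\dd u .
\end{align}
\end{lem}
\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Then $\varphi(0)=\int_0^tu\,(\chi(\cdot/t)\varphi)''(u)\dd u$, and Cauchy--Schwarz gives \eqref{sob1}.

Multiply \eqref{sob1} by $w(t)$ and integrate over $t\in(0,S)$. For $t\ge u$ we have $w(t)\le w(u)(t/u)^{(2\alpha-2)_+}$, and $(2\alpha-2)_+<2$. Hence $u^2\int_u^Sw(t)t^{-3}\dd t\lesssim w(u)$, and
\[
|\varphi(0)|^2\int_0^Sw\lesssim\int_0^S\psi w .
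\]
If $\alpha\ge1$, then $\int_0^Sw\asymp S^{2\alpha-1}\ge S^{1+\alpha}$ and $J\le2$. If $\alpha<1$, then $w$ decreases and $\int_0^Sw\ge S\int_0^1w\gtrsim SJ(\bar s)$. This proves \eqref{sob2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{info}]
\emph{Step 1: Reduction to one window.} Regard $X$ as a Brownian motion on $[-1,\infty)$ started at zero. Divide time into intervals of length $r^2$ and colour them periodically with five colours. We change the noise density from $f_0$ to $f_1$ one colour at a time. By the triangle inequality it suffices to treat one such change, along the path $f_0+\theta g$, $\theta\in[0,1]$. All densities involved satisfy (i) and (ii).

Group the intervals into windows of five, with the current colour in the middle, and reveal $X$ at the endpoints of the windows. This can only increase the Hellinger distance. After subtracting the linear interpolation of the revealed values, the windows are independent of each other and of these values. There are $\cO(r^{-2})$ windows that contain quotes.

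In one window, rescale time by $r^2$ and space by $r$. Put $\nu=nr^2=r^{-\alpha}$ and $\xi=x/r$. We observe
\[
Z_k=B(t_k)+e_k,
\]
where $B$ is a Brownian bridge on $[0,5]$ and the times $t_k\in[0,5)$ have spacing $1/\nu$. The errors $e_k$ are independent. Their densities $p_k$ satisfy (i) and
\begin{align}\label{resc}
p_k(y)\gtrsim y^{\alpha-1}/\nu\quad(y\le3),\qquad\P(e_k\le y)\lesssim y^\alpha/\nu\quad(y\ge\nu^{-1/2}).
\end{align}
The index $i$ will always denote a perturbed observation, so that $t_i\in[2,3)$. The derivative of $p_i$ in $\theta$ is $g_*(y)=rg(ry)$. It is supported in $[0,\xi]$, has three vanishing moments, and $\|g_*\|_1\lesssim\delta\xi^\alpha/\nu$. For a bounded measurable function $F$ of $Z$,
\[
\frac{\mathrm d}{\mathrm d\theta}\E[F]=\sum_iD_i,\qquad D_i=\int g_*(a)\,\E[F\,|\,e_i=a]\dd a .
\]
We shall prove, uniformly in $\theta$, that
\begin{align}\label{goal}
\sum_i|D_i|\lesssim\delta\,\xi^{2\alpha+1/2}J(\xi)^{-1/2}\,\E[F^2]^{1/2}.
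\end{align}
By duality, the Fisher information of the window is then $\lesssim\delta^2\xi^{4\alpha+1}/J(\xi)$. The density of $Z$ is a polynomial in $\theta$. Integrating the derivative of its square root gives the same bound for the squared Hellinger distance. Summation over the windows then proves the proposition.

\medskip\noindent\emph{Step 2: Labels.} We condition on the approximate sizes of the errors. Let $\Theta_k$ be i.i.d., independent of everything else, with density $\phi(u)\propto\exp\big(-1/((u-\frac12)(1-u))\big)$ on $(\frac12,1)$. Define the \emph{labels} $\ell_k=e_k/\Theta_k$, so that $e_k\le\ell_k\le2e_k$. Given $\ell_k$, the variable $e_k/\ell_k$ has a density proportional to $u\,p_k(\ell_ku)\phi(u)$. By (i), this density meets the condition of Lemma \ref{prod}, uniformly in $\ell_k$.

Fix $i$. For $j\ne i$ define
\begin{align*}
d_j&=\max\big(|t_j-t_i|^{1/2},\ell_j\big),\qquad\Lambda_{ij}=2+\sum_{k\ne i,j}(1\wedge\ell_k^{-2}),\\
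S_{ij}&=1\wedge\min_{k\ne i,j}\max\big(\operatorname{dist}(t_k,\{t_i,t_j\})^{1/2},\ell_k\big).
\end{align*}
The variables $\Lambda_{ij}$ and $S_{ij}$ are independent of $\ell_j$. The independent summands of $\Lambda_{ij}$ lie in $[0,1]$, and by \eqref{resc} their total mean is $\lesssim\int_1^\infty y^{\alpha-3}\dd y<\infty$. Hence all moments of $\Lambda_{ij}$ are bounded. A union bound gives $\P(S_{ij}\le y)\lesssim y^{2+\alpha}$ for $y<1$. By H\"older's inequality,
\begin{align}\label{mom}
\E\big[\Lambda_{ij}^8S_{ij}^{-1-\alpha}\big]\lesssim1 .
\end{align}
We compute $D_i$ conditionally on $(\ell_k)_{k\ne i}$. Steps 3 to 5 treat the event that $j$ is the first minimizer of $(d_k)_{k\ne i}$ and $d_j<1$. Step 6 treats the event that all $d_k\ge1$.

\medskip\noindent\emph{Step 3: Two shifts of the path.} Write $s=d_j$, $\bar s=s\vee\xi$, $S=S_{ij}$ and $\Lambda=\Lambda_{ij}$. For $a,u\ge0$, let $\Phi(a,u)$ and $\Psi(a,u)$ be the conditional expectations of $F$ and $F^2$ given the labels, when $e_i$ is replaced by $a+u$ and $e_j$ by $e_j+u$. The conditional contribution to $D_i$ is $\int g_*(a)\Phi(a,0)\dd a$. We claim that, for $b\le4$ and $b'\le2$,
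\begin{align}\label{ibp}
\big|\partial_a^b\partial_u^{b'}\Phi(a,u)\big|^2\lesssim\Lambda^{b+b'}s^{-2b}S^{-2b'}\,\Psi(a,u).
\end{align}

Let $v$ be the tent function of height one and half-width $s^2$ centred at $t_i$. Let $\tilde v$ be the maximum of the two tents of height one and half-width $S^2$ centred at $t_i$ and $t_j$. Both vanish at $0$ and $5$. Set
\begin{align*}
B'&=B+av+u\tilde v,\qquad e_j'=e_j-av(t_j),\\
e_k'&=e_k-av(t_k)-u\tilde v(t_k)\qquad(k\ne i,j).
\end{align*}
The modified observations are $B'(t_i)$ and $B'(t_k)+e_k'$, $k\ne i$. They are a fixed function of the primed variables.

Represent $(B(t_k))_k$ as a linear image of a standard Gaussian vector, and use $e_k/\ell_k$, $k\ne i$, as further coordinates. These have a product density $\pi$ as in Lemma \ref{prod}. Passing to the primed variables translates it by $a\mathbf d+u\tilde{\mathbf d}$, where
\[
|\mathbf d|^2\le\int(v')^2+\sum_{k\ne i}\frac{v(t_k)^2}{\ell_k^2},\qquad|\tilde{\mathbf d}|^2\le\int(\tilde v')^2+\sum_{k\ne i,j}\frac{\tilde v(t_k)^2}{\ell_k^2}.
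\]
If $k\ne i$ and $v(t_k)\ne0$, then $|t_k-t_i|<s^2$, and $d_k\ge s$ forces $\ell_k\ge s$. In that case $\ell_k^{-2}\le s^{-2}(1\wedge\ell_k^{-2})$. Likewise, $\tilde v(t_k)\ne0$ forces $\ell_k\ge S$ for $k\ne i,j$. Hence $|\mathbf d|^2\lesssim\Lambda/s^2$ and $|\tilde{\mathbf d}|^2\lesssim\Lambda/S^2$. Differentiating the translated density under the integral, Cauchy--Schwarz and Lemma \ref{prod} give \eqref{ibp}.

\medskip\noindent\emph{Step 4: The contribution of one pair.} Every $C^1$ function $\varphi$ satisfies
\[
\sup_{[0,\xi]}|\varphi|^2\lesssim\frac1s\int_0^{\xi+s}\big(|\varphi|^2+s^2|\varphi'|^2\big).
\]
Use this in the variable $a$, and then \eqref{sob2} and \eqref{ibp} in the variable $u$. For $b\in\{0,3\}$ we get
\begin{align}\label{supb}
\sup_{a\le\xi}|\partial_a^b\Phi(a,0)|^2\lesssim\frac{\Lambda^6}{s^{2b+1}S^{1+\alpha}J(\bar s)}\int_0^{2\bar s}\!\!\int_0^1\Psi(a,u)w(u)\dd u\dd a .
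\end{align}
For each fixed value $e_j\le\ell_j\le s$, substitute $y=a+u$ and $y'=e_j+u$. The Jacobian is one, and $u\le y,y'\le u+2\bar s\le3$. Considering $\alpha\ge1$ and $\alpha<1$ separately, we find with \eqref{resc} that
\[
w(u)\lesssim(yy')^{\alpha-1}\lesssim\nu^2p_i(y)p_j(y').
\]
The double integral in \eqref{supb} is therefore $\lesssim\nu^2Q_{ij}$, where
\[
Q_{ij}=\E\big[F^2\1\{e_i\le3,\,e_j\le3\}\,\big|\,(\ell_k)_{k\ne i,j}\big].
\]
By Taylor's formula and the vanishing moments of $g_*$,
\[
\Big|\int g_*(a)\Phi(a,0)\dd a\Big|\le\|g_*\|_1\,\xi^b\sup_{a\le\xi}|\partial_a^b\Phi(a,0)|,\qquad b\in\{0,3\}.
\]
Taking the better of the two bounds yields
\begin{align}\label{pair}
\Big|\int g_*(a)\Phi(a,0)\dd a\Big|\lesssim\delta\xi^\alpha\,G(d_j)\,\Lambda_{ij}^3S_{ij}^{-(1+\alpha)/2}Q_{ij}^{1/2},
\qquad G(s)=\frac{(1\wedge\xi/s)^3}{\sqrt{sJ(s\vee\xi)}} .
\end{align}

\medskip\noindent\emph{Step 5: Summation over pairs.} Take expectations in \eqref{pair}, keeping only the restriction $d_j<1$. Independence, Cauchy--Schwarz and \eqref{mom} bound the result by $C\delta\xi^\alpha\gamma_{ij}q_{ij}$, where
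\[
\gamma_{ij}=\E\big[G(d_j)\1\{d_j<1\}\big],\qquad q_{ij}^2=\E\big[F^2\1\{e_i\le3,\,e_j\le3\}\Lambda_{ij}^{-2}\big].
\]
An error below $3$ has a label below $6$. Thus $36\Lambda_{ij}\ge\#\{k:e_k\le3\}$, and $\sum_{i,j}q_{ij}^2\lesssim\E[F^2]$.

By \eqref{resc}, $\P(d_j\le s)\lesssim\1\{|t_i-t_j|\le s^2\}s^\alpha/\nu$, and there are $\cO(\nu^2s^2)$ pairs $i\ne j$ with $|t_i-t_j|\le s^2$. The function $G$ varies by a bounded factor on each dyadic interval. Minkowski's inequality gives
\[
\Big(\sum_{i,j}\gamma_{ij}^2\Big)^{1/2}\lesssim\sum_{s\in\{1,\frac12,\frac14,\dots\}}G(s)s^{1+\alpha}.
\]
For $s\le\xi$ the summand equals $s^{\alpha+1/2}J(\xi)^{-1/2}$. For $s>\xi$ we have $sJ(s)\ge\xi J(\xi)$, so the summand is at most $\xi^{\alpha+1/2}J(\xi)^{-1/2}(\xi/s)^{2-\alpha}$. Both parts are geometric series, and the sum is $\lesssim\xi^{\alpha+1/2}J(\xi)^{-1/2}$. By Cauchy--Schwarz, the total contribution of all pairs obeys \eqref{goal}.

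\medskip\noindent\emph{Step 6: Isolated quotes.} Suppose that all $d_k\ge1$, and put $\Lambda_i=1+\sum_{k\ne i}(1\wedge\ell_k^{-2})$. Let $\Phi(a)$ and $\Psi(a)$ be the conditional expectations of $F$ and $F^2$ given the labels and $e_i=a$. Step 3, with the single tent of half-width one, gives $|\Phi^{(b)}|^2\lesssim\Lambda_i^b\Psi$ for $b\le5$. Apply \eqref{sob1} with $t=1$ to $\Phi'''(a+\cdot)$. With \eqref{resc}, for $a\le\xi$,
\[
|\Phi'''(a)|^2\lesssim\Lambda_i^5\int_0^2y^2\Psi(y)\dd y\lesssim\nu\Lambda_i^5\,\E\big[F^2\1\{e_i\le3\}\,\big|\,(\ell_k)_{k\ne i}\big].
\]
The contribution to $|D_i|$ is thus $\lesssim\delta\xi^{\alpha+3}\nu^{-1/2}q_i$, with $q_i^2=\E[F^2\1\{e_i\le3\}/\Lambda_i]$. As before, $\sum_iq_i^2\lesssim\E[F^2]$. The sum over the $\cO(\nu)$ indices is $\lesssim\delta\xi^{\alpha+3}\E[F^2]^{1/2}$. Since
\[
\xi^{\alpha+3}\le\xi^{2\alpha+1}\le\xi^{2\alpha+1/2}J(\xi)^{-1/2},
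\]
this completes the proof of \eqref{goal}.
\end{proof}

\medskip\noindent\textbf{The two hypotheses.} Let $f_0$ be a smooth positive density on $(0,\infty)$ that equals $\eta y^{\alpha-1}$ on $(0,1]$, with $\eta=\alpha/2$, and is proportional to $y^{-2}$ for large $y$. It lies in $\cD(\alpha)$ and satisfies (i) and (ii). Put $x=\bar x_n$. With the cut-off $\chi$ from Lemma \ref{sob} and $0<\delta\le(\alpha\wedge\beta)/4$, define
\[
g_0(u)=\chi(u)u^{\alpha-1}(u^{-\delta}-1)/\delta .
\]
Then $\|g_0\|_1\lesssim1$, uniformly in $\delta$.

We remove the first $q$ moments of $g_0$. Let $b=\lceil\beta\rceil+7$ and $\Omega(u)=u^b(1-u)^b\1\{0\le u\le1\}$. Let $P$ be the polynomial of degree less than $q$ with $\int QP\Omega=\int Qg_0$ for all polynomials $Q$ of degree less than $q$. Markov's inequality for polynomials states that $\|P'\|_\infty\le2q^2\|P\|_\infty$ on $[0,1]$. Hence $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4q^2)$, and
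\[
q^{-4b-2}\|P\|_\infty^2\lesssim\int P^2\Omega=\int Pg_0\lesssim\|P\|_\infty .
\]
Consequently, $\psi=P\Omega$ satisfies $|\psi^{(j)}(u)|\le K_qu^{b-j}$ for $j\le6$, where $K_q=Cq^C\ge1$. Set
\[
\delta=c\,x^\beta/K_q,\qquad g(y)=\eta\delta x^{\alpha-1}(g_0-\psi)(y/x),\qquad f_1=f_0+g .
\]
The function $g$ is supported in $[0,x]$ and has $q$ vanishing moments. With $u=y/x\le1$,
\[
f_1(y)/f_0(y)=1+\chi(u)(u^{-\delta}-1)-\delta u^{1-\alpha}\psi(u)\asymp u^{-\delta},
\]
and the $j$th derivative of this ratio in $u$ is $\cO(u^{-\delta-j})$. Since $\delta\log n\to0$, it follows that $f_1$ is a density satisfying (i) and (ii).

On $(0,1]$ we can write $f_1(y)=\eta x^\delta y^{\alpha-\delta-1}+R_1(y)$, where $x^\delta\to1$ and
\[
R_1(y)=-\eta\delta x^{\alpha-1}\Big[(1-\chi(u))u^{\alpha-1}\frac{u^{-\delta}-1}{\delta}+\psi(u)\Big].
\]
For $j\le3$, the $j$th derivative of the bracket is $\cO(K_qu^{\alpha-\delta+\beta-1-j})$ on $(0,\infty)$. For large $u$ this follows from $|u^{-\delta}-1|/\delta\le\log u$. Therefore
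\[
|R_1^{(j)}(y)|\lesssim\delta K_qx^{-\beta}y^{\alpha-\delta+\beta-1-j}=c\,y^{\alpha-\delta+\beta-1-j},
\]
and $f_1\in\cD(\alpha-\delta)$ for small $c$. It remains to bound the distance between $\P_{f_0}$ and $\P_{f_1}$.

\medskip\noindent\textbf{Case $\beta\ge1$.} Take $q=3$ and reveal the whole price path. Then
\[
H^2(\P_{f_0},\P_{f_1})\le(n+1)\int g^2/f_0\lesssim n\delta^2x^\alpha\lesssim c^2 .
\]

\medskip\noindent\textbf{Case $\beta_0(\alpha)\le\beta<1$.} Take $q=3$. Here $x\asymp x_n$, $n^{-1/2}\le x\le r$ and $\|g\|_1\lesssim\delta x^\alpha$. Proposition \ref{info} gives
\[
H^2(\P_{f_0},\P_{f_1})\lesssim c^2x^{2\beta}N_n(x)\lesssim c^2 .
\]
In both cases a small $c$ makes the total variation distance at most $1/2$, and $\delta\asymp\rho_n(\alpha)$.

\medskip\noindent\textbf{Case $\beta<\beta_0(\alpha)$.} Now $x=n^{-1/2}$. Take $q=\lceil\log n\rceil$, so that $\delta\asymp\rho_n(\alpha)(\log n)^{-C}$. The precision matrix of $(X_{i/n})_{0\le i\le n}$ has the quadratic form
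\[
y_0^2+n\sum_{i=1}^n(y_i-y_{i-1})^2\le5n|y|^2 .
\]
This vector is hence distributed as the sum of a Gaussian vector and independent i.i.d.\ $\mathcal N(0,\varsigma^2)$ variables, with $\varsigma^2=1/(5n)$. Reveal the first summand, and let $\varphi_\varsigma$ denote the $\mathcal N(0,\varsigma^2)$ density. The total variation distance is then at most $(n+1)\|g*\varphi_\varsigma\|_1$. The second moments of the Hermite polynomials give $\|\varphi_\varsigma^{(q)}\|_1\le\varsigma^{-q}\sqrt{q!}$. With Taylor's formula, the $q$ vanishing moments and $\|g\|_1\le2$, we conclude that
\[
(n+1)\|g*\varphi_\varsigma\|_1\le2(n+1)\frac{(x/\varsigma)^q}{\sqrt{q!}}=2(n+1)\frac{5^{q/2}}{\sqrt{q!}}\longrightarrow0 .
\]
This proves Theorem \ref{lower}.\qed

\begin{thebibliography}{99}
\bibitem[Bibinger(2024a)]{B} Bibinger, M. (2024a). Probabilistic models and statistics for electronic financial markets in the digital age. arXiv:2406.07388.
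\bibitem[Bibinger(2024b)]{Bspot} Bibinger, M. (2024b). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. \emph{J. Appl. Probab.} 61, 858--885.
\bibitem[Bibinger, Gr\"uber and Jirak(2026)]{BGJ} Bibinger, M., A. Gr\"uber and M. Jirak (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.
\bibitem[Bibinger, Hautsch and Ristig(2026)]{BHR} Bibinger, M., N. Hautsch and A. Ristig (2026). Jump detection in high-frequency order prices. \emph{J. Econometrics} 253, 106133.
\bibitem[Bibinger, Jirak and Rei{\ss}(2016)]{BJR} Bibinger, M., M. Jirak and M. Rei{\ss} (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.} 26, 2754--2790.
\bibitem[Delaigle, Hall and Meister(2008)]{DHM} Delaigle, A., P. Hall and A. Meister (2008). On deconvolution with repeated measurements. \emph{Ann. Statist.} 36, 665--685.
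\bibitem[Drees, Neumeyer and Selk(2014)]{DNS} Drees, H., N. Neumeyer and L. Selk (2014). Hypotheses tests in boundary regression models. arXiv:1408.3979.
\bibitem[Gobet(2001)]{Gobet} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7, 899--912.
\bibitem[Hall and Welsh(1984)]{HW} Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\bibitem[Hill(1975)]{Hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.
\bibitem[Jacod and Todorov(2014)]{JT} Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. \emph{Ann. Statist.} 42, 1029--1069.
\bibitem[Jirak, Meister and Rei{\ss}(2014)]{JMR} Jirak, M., A. Meister and M. Rei{\ss} (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42, 1970--2002.
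\bibitem[Pickands(1975)]{Pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.
\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\end{thebibliography}
\end{document}
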